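\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\header}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\zA}{\boldsymbol{A}}
\newcommand{\zB}{\boldsymbol{B}}
\newcommand{\zC}{\boldsymbol{C}}
\newcommand{\zK}{\boldsymbol{K}}
\newcommand{\zI}{\boldsymbol{I}}
\newcommand{\zF}{\boldsymbol{F}}
\newcommand{\zx}{\boldsymbol{x}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{Computing Companion State-Space Filters\\ at Constant Cost per Time Step}
\author{Claude}
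\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Running a state-space model (SSM) as a convolution requires its filter
$(\zC\zB,\zC\zA\zB,\dots,\zC\zA^{\ell-1}\zB)$. For a $d\times d$ companion matrix $\zA$,
Zhang et al.\ compute this filter with $O(\ell\log\ell+d\log d)$ operations. The best earlier
method uses $O(\ell/d)$ polynomial products of degree $d$, so its cost per time step grows as a
power of $\log d$, even with the faster transforms of 2026. We show that
\[
O\big(\eps^{-10}(\ell+d^{1+\eps})\big)
\]
operations suffice, uniformly in $0<\eps\le1$. The cost is therefore $\Theta(\ell)$, which is
optimal, whenever $d\le\ell^{1-\Omega(1)}$. Since $\eps$ may tend to zero, the improvement persists
up to $d=\ell/2^{(\log\ell)^{0.96}}$. The algorithm is exact and division-free. It also gives
gradients, final hidden states and closed-loop forecasts within the same bound. For normalized
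weights and fixed $\eps$, the bound holds at inverse-polynomial accuracy with words of logarithmic
length. The results are asymptotic, and the hidden constants are far too large for practical use.
\end{abstract}

\section{Introduction}

Time-invariant SSM layers are usually trained as convolutions, so their filters must be rebuilt
after every parameter update~\cite{s4,spacetime}. One would like three things from an algorithm
that builds a filter of length $\ell$ from a model with state size $d$:
\begin{itemize}[leftmargin=*]
\item It should be \textbf{exact for all parameters}. In particular it should allow unit roots,
which occur in integrated time series.
\item It should pay for the state size \textbf{additively}, with a term close to the $O(d)$ size of
the model.
\item It should spend \textbf{constant work per time step}, since the filter has only $\ell$ entries.
\end{itemize}

Earlier algorithms do not meet the third requirement. Zhang et al.~\cite[Theorems 1 and 2]{spacetime}
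obtain $O(\ell\log\ell+d\log d)$ for the companion SSM. They take $\zC(\zI-\zA^\ell)$ as given, and
they need the resolvent of $\zA$ to exist at the $\ell$-th roots of unity. Computer algebra already
offers more. The filter is a linear recurrent sequence of order $d$, so it can be extended $d$ terms
at a time by polynomial multiplication, for $O(\log d)$ operations per step~\cite{fiduccia,shoup}.
Recent transforms lower the exponent of this logarithm~\cite{openai,yaoliu}, and exponents
approaching $1/2$ have been reported for multiplication (see~\cite{tomar,dongfan}). Each of these
methods ends with a transform over its whole output and inherits the overhead of that transform.

We avoid the final long transform, in three steps:
\begin{enumerate}[leftmargin=*]
\item We arrange the filter as all $K^2$ correlations between two lists of $K\approx\sqrt{\ell/d}$
vectors. The lists are much smaller than the filter, so work done on them is negligible.
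\item We split a correlation into a \emph{light} part and a \emph{heavy} part. Every light
coordinate is a bilinear form of small rank, so one thin matrix product evaluates it on all $K^2$
pairs. The heavy part is described by few coefficients.
\item We expand the heavy parts of many pairs together. An erasure code across the pairs reduces the
number of axis transforms per output array to a number that does not grow with $d$.
\end{enumerate}

The outcome is Theorem~\ref{thm:main}. For $\ell\ge2d$ the filter costs
\[
O\bigg(\ell\Big(\frac{\log\ell}{\log(\ell/d)}\Big)^{10}\bigg)
\]
operations, with all additions and scalar multiplications counted. For example, a state of size
$\ell^{0.99}$ costs only a constant factor more than a state of size one.
Corollary~\ref{cor:ext} covers gradients, forecasting and other structured state matrices, and
Theorem~\ref{thm:word} covers finite precision. We obtain no improvement when $d$ is comparable to $\ell$.

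\section{Preliminaries}\label{sec:prelim}

\header{Problem setting}
An SSM updates its state by $\zx_{t+1}=\zA\zx_t+\zB u_t$ from $\zx_0=0$ and emits $\zC\zx_t$. Its filter is
\[
\zF^y=(f_0,\dots,f_{\ell-1}),\qquad f_t=\zC\zA^t\zB .
\]
The companion matrix with last column $a=(a_0,\dots,a_{d-1})$ satisfies $\zA e_i=e_{i+1}$ for
$0\le i<d-1$ and $\zA e_{d-1}=a$. Its characteristic polynomial is $\chi(z)=z^d-\sum_i a_iz^i$, and we
put $Q(z)=z^d\chi(1/z)$. The task is to compute $\zF^y$ from $(a,\zB,\zC)$. Every linear recurrent
sequence of order $d$ arises in this way.

\header{Cost model}
We count the gates of an arithmetic circuit over $\mathbb C$ with two-input operations $+,-,\times$
and arbitrary constants. A complex gate costs $O(1)$ real gates. The wiring and constants depend
only on $(d,\ell,\eps)$, and we do not charge for preparing them. Logarithms have base two. Implied
constants are absolute unless a parameter is declared fixed.

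\header{Correlations and arrays}
For a field $\F$, the correlation of $x\in\F^N$ and $y\in\F^{2N-1}$ is
\[
\cT_N(x,y)_t=\sum_{u=0}^{N-1}x_uy_{u+t},\qquad 0\le t<N .
\]
A bilinear form has rank at most $\varrho$ if it is a sum of $\varrho$ products of a linear form in
$x$ and a linear form in $y$. Rank bounds multiply under tensor products. We write $\circ$ for the
entrywise product of arrays, and we apply Kronecker products one axis at a time~\cite{yates}.

\header{Standard tools}
We use the following known facts.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item Multiplication of polynomials of degree $O(d)$, their division by a monic polynomial, and
inversion modulo $z^{O(d)}$ of a series with constant term $1$ each cost $O(d\log 2d)$~\cite{mca}.
\item Given $\chi$ and $f_0,\dots,f_{d-1}$, the first $T$ terms cost
$O((T+d)\log 2d)$~\cite{fiduccia,shoup}. Indeed, multiplying a block of $d$ terms by $Q$ modulo
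$z^d$, and then by $1/Q$ modulo $z^{2d}$, reveals the next block.
\item A sum of $m$ independent $[0,1]$-valued random variables exceeds its mean by $\eta m$ or more
with probability at most $e^{-2\eta^2m}$. The lower tail obeys the same bound~\cite{hoeffding}.
\item For every $L$ there is a directed acyclic graph with $L$ sources, $L$ sinks and $O(L)$ edges in
which, for all $w$, any $w$ sources are joined to any $w$ sinks by $w$ vertex-disjoint
paths~\cite{valiant76}.
\item If a polynomial has a circuit of size $S$, then all its first partial derivatives together have
a circuit of size $O(S)$~\cite{baur}.
\end{enumerate}

\section{Method: All-Pairs Correlation}\label{sec:method}

Choose integers $N\ge d$ and $K$ with $K^2N\ge\ell$. For $0\le i,j<K$, let $x^{(i)}$ be the
coefficient vector of $z^{iKN}\bmod\chi$, padded to length $N$, and let
$y^{(j)}=(f_{jN},\dots,f_{jN+2N-2})$. The Cayley--Hamilton theorem gives
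$\zA^{iKN}=\sum_ux^{(i)}_u\zA^u$, and hence
\begin{equation}\label{eq:blocks}
f_{iKN+jN+t}=\cT_N\big(x^{(i)},y^{(j)}\big)_t\qquad(0\le t<N).
\end{equation}
Sec.~\ref{sec:expand} gives two tools whose cost is linear in their output size.
Sec.~\ref{sec:split} uses them to compute all the correlations in~\eqref{eq:blocks}, and
Sec.~\ref{sec:alg} assembles the algorithm. Proofs are in App.~\ref{app:proofs}.

We state the tools over a general field $\F$, because finite fields will give the finite-precision
result. The field $\mathbb C$ meets all the hypotheses.

\subsection{Expanding Structured Arrays with an Erasure Code}\label{sec:expand}

Let $U\in\F^{n\times r}$. For a set $J$ of axes, let $U_J$ apply $U$ along every axis in $J$ and leave
the other axes alone. An \emph{$(L,w)$-instance} consists of one $L$-axis array $g_J$ for each
$J\subseteq\{1,\dots,L\}$ with $|J|=w$. The axes of $g_J$ have length $r$ inside $J$ and length $n$
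outside $J$. The instance asks for the $n^L$ entries of
\[
\sum_{|J|=w}U_J\,g_J .
\]
Transforming every axis would cost a factor of $L$. However, each summand has $w$ short axes, and any
of them could be expanded last. Coding across $w$ instances uses this freedom to replace $L$ by $L/w$.

\begin{prop}\label{prop:expand}
Let $1\le w\le L$, $1\le r\le nw/(12L)$ and $|\F|>2^L$. Suppose that $U$ can be applied with $\tau n$
operations, where $\tau\ge1$. Then any $W\ge w$ instances of type $(L,w)$ can be solved with
$O(\tau(L/w)\,Wn^L)$ operations.
\end{prop}

We combine this with Sch\"onhage's identity~\cite{schonhage} to get the form of thin matrix
multiplication that we need. Any positive exponent would serve, and we fix $\alpha=10^{-7}$.

\begin{prop}\label{prop:thin}
Suppose that $\F$ has a primitive fifth root of unity and $|\F|>K$. If $D\le K^\alpha$, then a
$K\times D$ matrix and a $D\times K$ matrix can be multiplied with $O(K^2)$ operations.
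\end{prop}

\subsection{Splitting a Correlation}\label{sec:split}

For a power of two $s\ge8$, define
\begin{equation}\label{eq:params}
\gamma=\frac{6\log s}{s},\qquad n=2^{128s^8-1}.
\end{equation}
In this subsection $\F$ has a primitive root of unity of order $20n$.

\begin{prop}\label{prop:split}
There are bilinear maps $\cS$ and $\widehat\cR$ and a matrix $U\in\F^{n\times r}$ such that
\[
\cT_n=\cS+U\widehat\cR,\qquad 1\le r\le 8^{-s}n .
\]
Every coordinate of $\cS$ has rank at most $n^\gamma$, and $U$ can be applied with $O(n\log n)$
operations.
\end{prop}

A long correlation embeds in a tensor power of $\cT_n$. When we expand that power, the terms with few
factors $U\widehat\cR$ have coordinates of small rank, and Proposition~\ref{prop:thin} evaluates them.
The remaining terms form an instance of Proposition~\ref{prop:expand}.

\begin{prop}\label{prop:pairs}
Let $N=n^L$ with $L\ge s$, let $K\ge N^{2\gamma/\alpha}$, and let $|\F|>K$. Given $K$ vectors in $\F^N$
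and $K$ vectors in $\F^{2N-1}$, all $K^2$ correlations can be computed with $O(s^9K^2N)$ operations.
\end{prop}

\subsection{Efficient Filter Computation}\label{sec:alg}

Algorithm~\ref{alg:filter} chooses $s$ so that lists of length $N^{\eps/4}$ are long enough for
Proposition~\ref{prop:pairs}.

\begin{algorithm}[H]
\caption{Output filter by all-pairs correlation}\label{alg:filter}
\begin{algorithmic}[1]
\Require Parameters $a,\zB,\zC$ of length $d$, filter length $\ell$, and $0<\eps\le1$.
\State Let $s\ge8$ be the least power of two with $8\gamma\le\alpha\eps$, where $\gamma$ and $n$ are
as in~\eqref{eq:params}.
\State Compute $\chi$ and $f_0,\dots,f_{d-1}$.
\State If $d\le n^s$, extend the sequence by (T2) and return it.
\State Let $N$ be the least power of $n$ with $N\ge d$, and let
$K=\lceil\max\{\sqrt{\ell/N},N^{\eps/4}\}\rceil$.
\State Compute the vectors $y^{(j)}$ by (T2), and the vectors $x^{(i)}$ by powering modulo $\chi$.
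\State Compute all correlations by Proposition~\ref{prop:pairs}, and read off $\zF^y$
from~\eqref{eq:blocks}.
\end{algorithmic}
\end{algorithm}

\section{Results}

\subsection{Main Result: The Cost of the Companion Filter}

\begin{theorem}\label{thm:main}
For all $d,\ell\ge1$, all $0<\eps\le1$ and all $a,\zB,\zC$, Algorithm~\ref{alg:filter} computes $\zF^y$
exactly, without divisions, using
\[
O\big(\eps^{-10}(\ell+d^{1+\eps})\big)
\]
operations. In particular, for $\ell\ge2d$ the filter can be computed with
$O\big(\ell(\log\ell/\log(\ell/d))^{10}\big)$ operations. Every circuit for $\zF^y$ has at least $\ell$
gates, so the complexity is $\Theta(\ell)$ whenever $d\le\ell^{1-\eta}$ for a fixed $\eta>0$.
\end{theorem}

Table~\ref{tab:compare} compares this with earlier bounds. The improvement is by an unbounded factor
whenever $d\to\infty$ and $d\le\ell/2^{(\log\ell)^{0.96}}$.

\begin{table}[h]
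\centering
\caption{\textbf{Operations per filter entry}, up to constant factors. The third row grants block
extension the best multiplication exponent reported, with any fixed $\delta>0$.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}lcc@{}}
\toprule
Method & $d=\ell^{0.99}$ & $d=\ell/2^{(\log\ell)^{0.96}}$\\
\midrule
Evaluation at roots of unity~\cite{spacetime,rtf} & $\log\ell$ & $\log\ell$\\
Block extension with the FFT~\cite{fiduccia,shoup} & $\log\ell$ & $\log\ell$\\
Block extension with 2026 multiplication (see~\cite{tomar,dongfan})
 & $(\log\ell)^{1/2+\delta}$ & $(\log\ell)^{1/2+\delta}$\\
\textbf{Theorem~\ref{thm:main}} & $1$ & $(\log\ell)^{0.4}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Training and Long Horizon Forecasting}

The closed-loop SSM of~\cite{spacetime} reads $\ell$ inputs and then forecasts with the state matrix
$\zA+\zB\zK$, where $\zK$ is a learned row vector. This matrix is a shift plus a correction of rank
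at most two.

\begin{corollary}\label{cor:ext}
Fix $k$. Let $\zA=\zA_0+\sum_{i=1}^kp_iq_i^\top$, where $\zA_0$ is the shift matrix or a diagonal matrix.
The upper bound of Theorem~\ref{thm:main} holds for each of the following:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the filter $\zF^y$;
\item the gradient of $\sum_{t<\ell}g_tf_t$ in all model parameters, for given $g_0,\dots,g_{\ell-1}$;
\item the hidden state $\zx_\ell$, for given inputs $u_0,\dots,u_{\ell-1}$.
\end{enumerate}
Hence the forecast $\big(\zC(\zA+\zB\zK)^i\zx_\ell\big)_{0\le i<h}$ can be computed from the inputs with
$O\big(\eps^{-10}(\ell+h+d^{1+\eps})\big)$ operations.
\end{corollary}

\subsection{Finite Precision}

The saving does not depend on arithmetic of unlimited precision. Zhang et al.\ normalize $a$ in the
$1$-norm, and under that normalization short words suffice.

\begin{theorem}\label{thm:word}
Fix $0<\eps\le1$ and $c\ge1$, and put $\Lambda=\ell+d$. Let $a,\zB,\zC$ have real fixed-point entries of
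$O(\log\Lambda)$ bits, with $\|a\|_1,\|\zB\|_1,\|\zC\|_\infty\le1$. Consider a RAM with
$\Theta(\log\Lambda)$-bit words and unit-cost multiplication and division. Given a table that depends
only on $(\eps,c,d,\ell)$, it computes every entry of $\zF^y$ to within $\Lambda^{-c}$ in total time
$O(\ell+d^{1+\eps})$.
\end{theorem}

\section{Conclusion}

A companion filter costs a constant number of operations per time step once the sequence is longer
than the state by a fixed power. The cost per step grows only polynomially in the reciprocal of that
power. We have not optimized the exponent $10$, and the constants rule out an implementation. The
case $d\approx\ell$ is of a different kind: setting $a=0$ gives $f_t=\sum_i\zB_i\zC_{i+t}$, so a bound
of $O(\ell+d)$ would imply polynomial multiplication in linear time.

\begin{thebibliography}{99}\small
\bibitem{alman} J.~Alman. Kronecker products, low-depth circuits, and matrix rigidity. \emph{STOC}, 2021.
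\bibitem{avw} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP
via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{aw} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. \emph{STOC}, 2017.
\bibitem{ams} N.~Alon, A.~Moitra, and B.~Sudakov. Nearly complete graphs decomposable into large
induced matchings and their applications. \emph{J. Eur. Math. Soc.} 15:1575--1596, 2013.
\bibitem{baur} W.~Baur and V.~Strassen. The complexity of partial derivatives.
\emph{Theoret. Comput. Sci.} 22, 1983.
\bibitem{behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical
progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 1946.
\bibitem{bostan} A.~Bostan and R.~Mori. A simple and fast algorithm for computing the $N$-th term of a
linearly recurrent sequence. \emph{SOSA}, 2021.
\bibitem{desa} C.~De Sa, A.~Gu, R.~Puttagunta, C.~R\'e, and A.~Rudra. A two-pronged progress in
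structured dense matrix vector multiplication. \emph{SODA}, 2018.
\bibitem{dongfan} Z.~Dong and X.~Fan. Conditional and unconditional superlinear gate lower bounds for
the quantum Fourier transform. arXiv:2612.20597, 2026.
\bibitem{dvirliu} Z.~Dvir and A.~Liu. Fourier and circulant matrices are not rigid. \emph{CCC}, 2019.
\bibitem{fiduccia} C.~M. Fiduccia. An efficient formula for linear recurrences.
\emph{SIAM J. Comput.} 14, 1985.
\bibitem{mca} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge University
Press, third edition, 2013.
\bibitem{s4} A.~Gu, K.~Goel, and C.~R\'e. Efficiently modeling long sequences with structured state
spaces. \emph{ICLR}, 2022.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{coppersmith} D.~Coppersmith. Rapid multiplication of rectangular matrices.
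\emph{SIAM J. Comput.} 11:467--471, 1982.
\bibitem{lee} K.~Lee. Optimal bilinear complexity for thin rectangular matrix multiplication.
arXiv:2612.07975, 2026.
\bibitem{hyena} S.~Massaroli et al. Laughing Hyena Distillery: Extracting compact recurrences from
convolutions. \emph{NeurIPS}, 2023.
\bibitem{openai} OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint,
github.com/openai/math, September 2026.
\bibitem{rtf} R.~N. Parnichkun et al. State-free inference of state-space models: The transfer
function approach. \emph{ICML}, 2024.
\bibitem{prs} P.~Pudl\'ak, V.~R\"odl, and J.~Sgall. Boolean circuits, tensor ranks, and communication
complexity. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{schonhage} A.~Sch\"onhage. Partial and total matrix multiplication.
\emph{SIAM J. Comput.} 10:434--455, 1981.
\bibitem{shoup} V.~Shoup. A fast deterministic algorithm for factoring polynomials over finite fields
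of small characteristic. \emph{ISSAC}, 1991.
\bibitem{tomar} T.~S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli,
threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.
\bibitem{valiant76} L.~G. Valiant. Graph-theoretic properties in computational complexity.
\emph{J. Comput. System Sci.} 13, 1976.
\bibitem{valiant77} L.~G. Valiant. Graph-theoretic arguments in low-level complexity. \emph{MFCS}, 1977.
\bibitem{yaoliu} Z.~Yao and S.~Liu. A numerical refinement of an exact discrete Fourier transform
bound. arXiv:2611.01257, 2026.
\bibitem{yates} F.~Yates. \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of
Soil Science, 1937.
\bibitem{spacetime} M.~Zhang, K.~Saab, M.~Poli, T.~Dao, K.~Goel, and C.~R\'e. Effectively modeling time
series with simple discrete state spaces. \emph{ICLR}, 2023. arXiv:2303.09489.
\end{thebibliography}

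\appendix

\section{Related Work}

\subsection{Classical Approaches}

\header{Linear recurrences}
Identity~\eqref{eq:blocks} is Fiduccia's method of jumping ahead in a recurrence~\cite{fiduccia}. Block
extension is described by Shoup~\cite{shoup}; see also Bostan and Mori~\cite{bostan}. One can also write
the filter as the product of a matrix with rows $\zC\zA^{i}$ and a matrix with columns $\zA^{jT}\zB$.
The two factors have $\Omega(d\sqrt\ell)$ entries, so no matrix multiplication algorithm makes that
approach linear beyond $d=O(\sqrt\ell)$.

\header{Thin matrix products}
Coppersmith~\cite{coppersmith} derived thin products with $O(K^2\log^2K)$ multiplications from
Sch\"onhage's work~\cite{schonhage}. Lee~\cite{lee} reduced the number of multiplications to $O(K^2)$.
Alman and Vassilevska Williams~\cite{avw} give a recent treatment of the recursion, in which decoding
costs a logarithmic factor. We must count additions too, so we prove Proposition~\ref{prop:thin} in
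full. The vectors with vanishing row and column sums in that proof are Sch\"onhage's, and the use of a
typical weight class follows Coppersmith.

\header{Rigidity and induced matchings}
Pudl\'ak, R\"odl and Sgall~\cite{prs} studied decompositions of the polynomial multiplication tensor of
the kind in Proposition~\ref{prop:split}. Dvir and Liu~\cite{dvirliu} showed that Fourier and circulant
matrices are not rigid. Our proof applies Behrend's midpoint argument~\cite{behrend}, in the
concentration form of Alon, Moitra and Sudakov~\cite{ams}, at every binary scale. Sorting the terms of a
tensor power by their number of exceptional factors is standard in work on
non-rigidity~\cite{aw,alman}. The matrix $G$ in Proposition~\ref{prop:expand} is
Valiant's~\cite{valiant77}. We regard Propositions~\ref{prop:expand}--\ref{prop:split} as tools; our
contribution is the filter bound and its consequences.

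\subsection{Deep Learning Approaches}

S4~\cite{s4} evaluates a truncated generating function at roots of unity for diagonal plus low-rank
matrices, and Zhang et al.~\cite{spacetime} do so for companion matrices. Massaroli et al.~\cite{hyena}
and Parnichkun et al.~\cite{rtf} work with rational transfer functions. They obtain hidden states and
filters in $O(\ell\log\ell)$ operations. De Sa et al.~\cite{desa} treat resolvents of more general
structured matrices. All of these bounds carry at least one logarithmic factor.

\section{Proofs}\label{app:proofs}

\subsection{Expansion Results}

\begin{proof}[Proof of Proposition~\ref{prop:expand}]
We construct a code, use it to lower both $L$ and $w$ by one, and then sum the costs.

\header{The code}
Take the graph in (T4) and give each edge an indeterminate weight. Let each vertex other than a source
compute the weighted sum of its predecessors, and keep $w$ of the sinks. This defines a $w\times L$
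matrix $G$ that can be applied with $O(L)$ operations.

For $|J|=w$, let $G_J$ be the submatrix with columns $J$. Put weight $1$ on $w$ disjoint paths from $J$
to the kept sinks and weight $0$ elsewhere. Then $G_J$ is a permutation matrix, so $\det G_J$ is a
nonzero polynomial. Each weight enters $G$ linearly through a term of rank at most one, so $\det G_J$
has degree at most one in it. Thus $\prod_J\det G_J$ has degree at most $2^L<|\F|$ in each variable. We
fix weights in $\F$ at which this product is nonzero.

\header{One round}
Take $w$ instances $g^{(1)},\dots,g^{(w)}$. For each $J$, apply $G_J^{-1}$ entry by entry to obtain
arrays $h_{J,t}$, $t\in J$, with $g^{(i)}_J=\sum_{t\in J}G_{it}h_{J,t}$. This costs $O(w)$ operations per
input entry. Exchanging the order of summation gives
\begin{equation}\label{eq:round}
\sum_JU_Jg^{(i)}_J=\sum_{t=1}^LG_{it}\,U_{\{t\}}\Big(\sum_{J\ni t}U_{J\setminus\{t\}}h_{J,t}\Big).
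\end{equation}
Inside the bracket, axis $t$ has length $r$ and is untouched. The bracket therefore consists of $r$
instances of type $(L-1,w-1)$, and it does not depend on $i$. Once all $L$ brackets are known, we apply
$U_{\{t\}}$ to each and then apply $G$ at each of the $n^L$ positions. This costs $O(\tau Ln^L)$.

\header{Total cost}
At depth $j$ we have $W_j\ge w-j$ instances of type $(L-j,w-j)$. At depth $w$ there is nothing to
compute. For $j<w$ we pad with zero instances to form at most $2W_j/(w-j)$ groups of size $w-j$. Each
group produces $(L-j)r$ instances at the next depth. Put $\rho=r/n$ and $V_j=W_jn^{L-j}$. Then
$V_{j+1}\le2\rho\frac{L-j}{w-j}V_j$, so
\[
V_j\le(2\rho)^j\frac{\binom Lj}{\binom wj}V_0\le\Big(\frac{2e\rho L}{w}\Big)^jV_0\le2^{-j}V_0 .
\]
For $j<w$ we have $(L-j)/(w-j)\le(j+1)L/w$. Hence the applications of $U$ and $G$ cost
\[
\sum_{j<w}O\big(\tau(j+1)(L/w)2^{-j}V_0\big)=O\big(\tau(L/w)V_0\big).
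\]
By the identity $\binom Lj\binom{L-j}{w-j}=\binom Lw\binom wj$, the number of input entries at depth
$j$ is
\[
V_j\binom{L-j}{w-j}\rho^{w-j}\le2^j\binom Lw\rho^wV_0\le2^{-w}V_0 .
\]
The applications of the matrices $G_J^{-1}$ therefore cost $O(w^22^{-w}V_0)=O(V_0)$ in all.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
Let $\delta=10^{-3}$, and fix an integer $L_0$ with $e^{-\delta^2L_0/2}\le\delta/24$. Let $L$ be the
largest multiple of $L_0$ with $26^L\le K$. The claim is trivial for bounded $K$, so assume that $K$ is
large. Then $L\ge(\log K)/5$ and $D\le2^{\delta^2L}$. Put
\[
m_-=\lceil(1/26-\delta)L\rceil,\qquad m_+=\lfloor(1/26+\delta)L\rfloor .
\]

\header{One axis}
Let $I=\Z_5\cup\{*\}$ and $E=\Z_5^2\cup\{*\}$. We call the letter $*$ a star. For $x,y\in\F^I$, let
$\cZ(x,y)\in\F^E$ equal $x_iy_j$ at $(i,j)$ and $x_*y_*$ at $*$. Write $\sigma(x)=\sum_{i\in\Z_5}x_i$.
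Let $\xi$ be a primitive fifth root of unity, and call $c\in\{1,2,3,4\}^2$ a \emph{tag}. Define vectors
in $\F^E$ by the following table.
\[
\begin{array}{c|cccc}
 & Px & P'y & u_c & v_c\\ \hline
(i,j) & x_i & y_j & \xi^{c_1i+c_2j} & \xi^{-c_1i-c_2j}\\
{*} & \sigma(x) & \sigma(y) & 0 & 0
\end{array}
\]
Let $e_*$ be the indicator of $*$. For every tag $c$,
\begin{equation}\label{eq:axis}
\cZ(x,y)=Px\circ P'y+\big(x_*y_*-\sigma(x)\sigma(y)\big)e_*,\qquad
25\,e_*=P\mathbf 1\circ P'\mathbf 1-u_c\circ v_c .
\end{equation}
Let $H=\{g\in\F^E:g(*)=\sum_{i,j}g(i,j)\}$. A nontrivial character of $\Z_5$ sums to zero, so
\begin{equation}\label{eq:inH}
Px\circ P'y,\quad Px\circ v_c,\quad u_c\circ P'y\ \in H,\qquad
u_c\circ v_{c'}\in H\ \text{ if }c\ne c' .
\end{equation}

\header{Pieces}
Given arrays $x_\kappa,y_\kappa\in\F^{I^L}$ for $1\le\kappa\le D$, we will compute
$Z=\sum_\kappa\cZ^{\otimes L}(x_\kappa,y_\kappa)$ at all words of $E^L$ with at most $m_+$ stars.

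Expand the first identity of~\eqref{eq:axis} on every axis, and let $S$ be the set of axes that take
the second summand. Such a term vanishes at every word that lacks a star somewhere on $S$. Drop the
terms with $|S|>m_+$ and call the remaining sum $Z'$. Then $Z'=Z$ at every word with at most $m_+$ stars.

Next substitute the second identity and expand. Each axis in $S$ now has four options: one of two
scalar products, times one of two vector products. A \emph{piece} $\pi$ consists of $\kappa$, $S$ and an
option for each axis in $S$. There are at most $D2^L4^{m_+}\le3^L$ pieces. Let $R_\pi\subseteq S$ be the
set of axes whose option contains $u_c\circ v_c$. This product does not depend on $c$, so each piece may
use its own tag on each axis of $R_\pi$. We obtain
\[
Z'=\sum_\pi\varphi_\pi\circ\psi_\pi .
\]
Here $\varphi_\pi$ is the image of $x_\kappa$ under a Kronecker product. The factor on an axis of $R_\pi$
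maps into the span of the chosen $u_c$, and every other factor maps into the image of $P$. The array
$\psi_\pi$ is obtained in the same way from $y_\kappa$, $v_c$ and $P'$.

\header{Choosing the tags}
Two pieces \emph{agree} on an axis if it lies in $R_\pi\cap R_{\pi'}$ and their tags there are equal. We
choose tags so that distinct pieces agree on fewer than $m_-$ axes.

Treat the pieces one at a time, and draw the tags of the current piece $\pi$ uniformly at random. There
are at most $2^{m_+}$ subsets of $R_\pi$ of size $m_-$. Each is contained in $R_{\pi'}$ for at most
\[
D\,4^{m_+}\sum_{j\le2\delta L}\binom Lj\le D\,4^{m_+}2^{0.021L}
\]
pieces $\pi'$, because the binary entropy of $0.002$ is less than $0.021$. Agreement with a given earlier
piece on a given subset has probability $16^{-m_-}$. The probability of failure is therefore at most
\[
D\,2^{3m_+-4m_-+0.021L}\le2^{(\delta^2-1/26+7\delta+0.021)L}<1,
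\]
so a valid choice exists at every step.

\header{One entrywise product}
Let $\varphi=\sum_\pi\varphi_\pi$ and $\psi=\sum_\pi\psi_\pi$. On each axis, $\varphi_\pi$ is expressed
in the $21$ vectors $Pe_i$ ($i\in\Z_5$) and $u_c$. Its at most $5^L$ coefficients cost $O(L6^L)$
operations. Summing over the pieces costs $O(L18^L)$ and gives an array of size $21^L$. Expanding this
array axis by axis costs $\sum_jO(26^j21^{L-j})=O(26^L)$. The same holds for $\psi$, so
$\varphi\circ\psi$ costs $O(26^L)$. It remains to compute
\[
\Gamma=\varphi\circ\psi-Z'=\sum_{\pi\ne\pi'}\varphi_\pi\circ\psi_{\pi'} .
\]

Let $M:\F^E\to\F^E$ add the sum of the other $25$ entries to the entry at $*$. It is invertible, and
$M^{-1}H$ consists of the vectors that vanish at $*$. By~\eqref{eq:inH}, the array
$\varphi_\pi\circ\psi_{\pi'}$ lies in a tensor product of spaces whose factor is $H$ on every axis where
the two pieces do not agree. Hence $g=(M^{-1})^{\otimes L}\Gamma$ is supported on the set $\Omega$ of
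words with fewer than $m_-$ stars. By (T3), $|\Omega|\le e^{-2\delta^2L}26^L$.

On $\Omega$ we have $Z'=Z$. We compute these values directly with $O(D|\Omega|)$ operations, which gives
$\Gamma$ on $\Omega$. Applying $M^{-1}$ along one axis changes the value at a word only by values at words
with one star fewer. So we obtain $g$ without leaving $\Omega$, using $O(L|\Omega|)$ operations. Both
costs are $O(26^L)$.

\header{Recovering $\Gamma$}
Group the axes into $L'=L/L_0$ blocks, each with alphabet $E^{L_0}$. Call a letter of this alphabet
\emph{special} if it has fewer than $(1/26-\delta/2)L_0$ stars. By (T3), the special letters form a
fraction $0<\rho\le\delta/24$ of the alphabet. A word in which a fraction $\theta$ of the blocks is
special has at least $(1/26-\delta/2-\theta)L$ stars. Thus every word of $\Omega$ has at least
$w=\lceil\delta L'/2\rceil$ special blocks.

Split $g$ according to the set $J$ of the first $w$ special blocks of a word. Apply $M^{\otimes L_0}$
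along the blocks outside $J$, and call the result $g_J$. These arrays have
$\binom{L'}w\rho^w26^L\le(e/12)^w26^L$ entries in total. Each entry costs $O(L')$ operations, so the step
costs $O(26^L)$.

Now $\Gamma=\sum_JU_Jg_J$, where $U$ consists of the special columns of $M^{\otimes L_0}$. Since
$\rho\le w/(12L')$ and $2^{L'}\le K$, Proposition~\ref{prop:expand} applies, with $\tau$ and $L'/w$
bounded. A batch of $25^L$ independent inputs therefore yields all its arrays
$Z'=\varphi\circ\psi-\Gamma$ with $O(25^L26^L)$ operations.

\header{Tiling}
On the words whose set of stars is exactly $S$, the array $Z$ is a product of a $5^{L-|S|}\times D$ matrix
and a $D\times5^{L-|S|}$ matrix. Different sets $S$ use disjoint inputs. A product of shape
$5^L\times D\times5^L$, which we call a tile, splits into $25^{|S|}$ such products. One batch thus computes
\[
V=\sum_{|S|\le m_+}25^{L-|S|}
\]
arbitrary tiles. The number $V$ counts the words with at most $m_+$ stars, so $26^L/2\le V\le26^L$ by
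(T3). The desired product consists of $\lceil K/5^L\rceil^2\ge(26/5)^{2L}\ge V$ tiles. We process them $V$
at a time, for $O(25^L)$ operations per tile and $O(K^2)$ in total.
\end{proof}

\subsection{Correlation Results}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
We partition most frequencies into few classes, so that the midpoint of two distinct members of a class
always falls in one small exceptional set.

\header{Typical frequencies}
Let $m=128s^7$, so that $2n=(2^s)^m$. Write each integer $0\le k<2n$ with $m$ digits $k_1,\dots,k_m$ in
base $2^s$. For each scale $j$ with $\log s<j\le s$, define
\[
v_j(k)=\big(2^{-j}(k_i\bmod2^j)\big)_{i=1}^m,\qquad
E_j(k)=\big\{i:\tfrac12\le v_j(k)_i<\tfrac12+\tfrac1s\big\}.
\]
Let $b_j(k)\in\{0,1\}^m$ record which coordinates of $v_j(k)$ are at least $1/2$. Let $\mu_j$ be the mean
of $\|v_j(k)\|_2^2$ for uniform $k$. Call $k$ \emph{typical} if, at every scale,
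\[
\big|\|v_j(k)\|_2^2-\mu_j\big|<\frac{m}{8s^3}\qquad\text{and}\qquad|E_j(k)|\le\frac{2m}s .
\]
The digits of a uniform $k$ are independent, and $|E_j(k)|$ has mean $m/s$. By (T3) and a union bound,
the number $r$ of atypical frequencies satisfies
\[
r\le2n\cdot3se^{-4s}\le8^{-s}n .
\]
Since $\mu_j\ge m/8$, the frequency $0$ is atypical, so $r\ge1$.

\header{Classes}
Color $\{0,1\}^m$ greedily so that distinct vectors of the same color differ in more than $m/s$
coordinates. This takes at most $\sum_{i\le m/s}\binom mi\le(es)^{m/s}$ colors. Put two typical
frequencies in the same class if their digits agree modulo $s$ and, at every scale, they have the same set
$E_j$ and the same color of $b_j$. The number of classes is at most
\[
s^m\big((es/2)^{2m/s}(es)^{m/s}\big)^s=(e^3s^4/4)^m\le s^{5m}\le n^\gamma .
\]

\header{Midpoints}
Let $k\ne k'$ lie in one class. Their digits have equal parities, so $k''=(k+k')/2$ is an integer whose
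digits are the averages of theirs. Let $j$ be least such that
$\lfloor k_i/2^j\rfloor=\lfloor k_i'/2^j\rfloor$ for all $i$. The digits agree modulo $s$, so
$\log s<j\le s$. The choice of $j$ gives
\[
v_j(k'')=\tfrac12\big(v_j(k)+v_j(k')\big),\qquad b_j(k)\ne b_j(k').
\]
The vectors $b_j(k)$ and $b_j(k')$ have the same color, so they differ in more than $m/s$ coordinates. In
such a coordinate $i$, one of $v_j(k)_i$ and $v_j(k')_i$ is below $1/2$. Then $i\notin E_j(k)=E_j(k')$, so
the other value is at least $1/2+1/s$. It follows that $\|v_j(k)-v_j(k')\|_2^2>m/s^3$. By the parallelogram
law,
\[
\|v_j(k'')\|_2^2<\mu_j+\frac m{8s^3}-\frac m{4s^3}=\mu_j-\frac m{8s^3}.
\]
Hence $k''$ is atypical.

\header{The decomposition}
Let $\zeta$ be a primitive $4n$-th root of unity and let $\omega=\zeta^2$. Put
$\hat x_k=\frac1{2n}\sum_ux_u\omega^{ku}$ and $\hat y_k=\sum_uy_u\omega^{-ku}$. Orthogonality of characters
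gives
\begin{equation}\label{eq:fourier}
\cT_n(x,y)_t=\sum_{k=0}^{2n-1}\hat x_k\hat y_k\,\omega^{kt}.
\end{equation}
Define
\[
\cS(x,y)_t=\sum_{\text{classes }\kappa}\Big(\sum_{k\in\kappa}\hat x_k\zeta^{kt}\Big)
\Big(\sum_{k'\in\kappa}\hat y_{k'}\zeta^{k't}\Big).
\]
This form has rank at most $n^\gamma$. Its terms with $k=k'$ are exactly the typical terms
of~\eqref{eq:fourier}. A term with $k\ne k'$ equals $\hat x_k\hat y_{k'}\omega^{k''t}$ with $k''$ atypical.
Therefore $\cT_n-\cS=U\widehat\cR$ for a bilinear map $\widehat\cR$, where $U=(\omega^{kt})$ has rows
$0\le t<n$ and one column for each atypical $k$. One FFT of length $2n$ applies $U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
For $x\in\F^N$ and $y\in\F^{2N-1}$, define $L$-axis arrays by
\[
X(u)=x_{\sum_ju_jn^{j-1}}\quad(0\le u_j<n),\qquad Y(v)=y_{\sum_jv_jn^{j-1}}\quad(0\le v_j\le2n-2).
\]
If we index outputs by their base-$n$ digits, then $\cT_N(x,y)=\cT_n^{\otimes L}(X,Y)$.

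\header{Light and heavy terms}
Let $\cR=U\widehat\cR$ and $w=\lceil L/s\rceil\le2L/s$. Substitute $\cT_n=\cS+\cR$ on the axes from left to
right, and stop a branch as soon as it has chosen $\cR$ on $w$ axes. This writes $\cT_n^{\otimes L}$ as a
sum of at most $2^L$ terms, indexed by the set $J$ of axes that carry $\cR$:
\begin{itemize}[leftmargin=*]
\item A \emph{light} term has $|J|<w$ and carries $\cS$ on all other axes.
\item A \emph{heavy} term has $|J|=w$. It carries $\cS$ on the other axes before $\max J$, and $\cT_n$ on
the axes after $\max J$.
\end{itemize}
Write~\eqref{eq:fourier} as $\cT_n=\Phi\widehat\cT$, where $\widehat\cT_k=\hat x_k\hat y_k$ and $\Phi$ is
$n\times2n$. The \emph{core} of a heavy term is obtained by replacing $\cR$ with $\widehat\cR$ and $\cT_n$
with $\widehat\cT$. The number of coordinates of a core is at most
\begin{equation}\label{eq:core}
r^w(2n)^{L-w}\le8^{-sw}2^LN\le4^{-L}N .
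\end{equation}

Coordinates of $\cR$ and $\widehat\cR$ have rank at most $n$, because $x$ has $n$ entries. Coordinates of
$\widehat\cT$ have rank one. Hence every coordinate of a light term or of a core has rank at most
$\varrho=n^{w+\gamma L}\le N^{\gamma+2/s}$. Since $n\le N^{1/s}$ and $L4^L\le8^L\le N^{1/s}$,
\begin{equation}\label{eq:budget}
nL4^L\varrho\le N^{\gamma+4/s}\le N^{2\gamma}\le K^\alpha .
\end{equation}

\header{Linear forms}
Fix rank decompositions of the coordinates of $\cS,\cR,\widehat\cR,\widehat\cT$. Each of these maps has at
most $2n$ coordinates. For one light term or core, all the required linear forms in $X$ are then the
entries of a single Kronecker product applied to $X$, and likewise for $Y$. Its factors have at most $2n$
columns, and every intermediate array has at most $(2n)^L\varrho$ entries. Applying it costs
$O(nL(2n)^L\varrho)$. By~\eqref{eq:budget}, the cost over all terms and all $2K$ vectors is
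$O(KN\cdot nL4^L\varrho)=O(K^2N)$.

\header{Thin products}
One output coordinate of the sum of all light terms is a bilinear form of rank at most
$2^L\varrho\le K^\alpha$. Its values on all $K^2$ pairs form a matrix product covered by
Proposition~\ref{prop:thin}. The same is true of each coordinate of each core. By~\eqref{eq:core} there
are at most $2N$ such products, and together they cost $O(K^2N)$.

\header{Expansion}
For each pair and each heavy term, apply $\Phi$ by FFTs along the axes after $\max J$. Each application
halves the array, so by~\eqref{eq:core} this costs $O(K^2N\log n)$ in total. Call the result $g_J$. The sum
of the heavy terms is $\sum_{|J|=w}U_Jg_J$.

We have $r/n\le8^{-s}\le1/(12s)\le w/(12L)$, and~\eqref{eq:budget} gives $w\le2^L\le K<|\F|$. So
Proposition~\ref{prop:expand} applies to these $K^2$ instances, with $\tau=O(\log n)=O(s^8)$ and $L/w\le s$.
It costs $O(s^9K^2N)$. Adding the light and heavy sums completes the computation.
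\end{proof}

\subsection{Efficiency Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check correctness first, then the operation count, and then the lower bound.

\header{Correctness}
The sequence $c_t=\zC\zA^te_0$ satisfies the recurrence given by $\chi$, and its first $d$ terms are the
entries of $\zC$. Since $\zB=\sum_i\zB_i\zA^ie_0$,
\begin{equation}\label{eq:initial}
f_t=\sum_{i<d}\zB_i\,c_{t+i}.
\end{equation}
So (T2) and one polynomial product carry out line~2 with $O(d\log2d)$ operations. Line~3 is correct by (T2).

If the algorithm continues, then $N=n^L$ with $L>s$, and $K\ge N^{\eps/4}\ge N^{2\gamma/\alpha}$. Thus
Proposition~\ref{prop:pairs} applies. The indices in~\eqref{eq:blocks} run through $0,\dots,K^2N-1$, and
$K^2N\ge\ell$. No step divides by a quantity that depends on the input.

\header{Operation count}
Line~1 gives $s=O(\eps^{-1}\log(2/\eps))$, so $s^9=O(\eps^{-10})$. If $d\le n^s$, then $\log2d=O(s^9)$, and
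line~3 costs $O(s^9(\ell+d))$.

Otherwise $N<nd\le d^{1+1/s}\le d^{1+\eps/3}$, and therefore
\[
K^2N\le4\big(\ell+N^{1+\eps/2}\big)\le4\big(\ell+d^{1+\eps}\big).
\]
The vectors $y^{(j)}$ involve fewer than $(K+1)N$ terms and cost $O(KN\log N)$. For the vectors $x^{(i)}$,
we compute $z^{KN}\bmod\chi$ by repeated squaring and then take successive powers. This costs
$O((K+\log(KN))N\log N)$. Because $\log N\le(4/\eps)\log K$, line~5 costs $O(\eps^{-2}K^2N)$. Line~6 costs
$O(s^9K^2N)$. This proves the first bound.

For $\ell\ge2d$, take $\eps=\log(\ell/d)/\log\ell$. Then $d^{1+\eps}\le d\ell^\eps=\ell$, which gives the
second bound.

\header{Lower bound}
Choose a companion matrix with eigenvalue $2$, a corresponding eigenvector $\zB$, and $\zC$ with
$\zC\zB=1$. Then $f_t=2^t$, so $f_0,\dots,f_{\ell-1}$ are distinct nonzero polynomials in the parameters.
Each is bilinear in $(\zB,\zC)$, so none is an input or a constant. Each therefore needs its own gate.
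\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
Only line~2 of Algorithm~\ref{alg:filter} uses the form of $\zA$. The matrix determinant lemma gives
\begin{align*}
\det(\zI-z\zA)&=\det(\zI-z\zA_0)\,\det\big(\delta_{ij}-z\,q_i^\top(\zI-z\zA_0)^{-1}p_j\big)_{i,j\le k},\\
1+z\sum_{t\ge0}f_tz^t&=\det\big(\zI-z(\zA-\zB\zC)\big)\big/\det(\zI-z\zA).
\end{align*}
We evaluate both formulas modulo $z^{d+1}$, using the first one also for $\zA-\zB\zC$, with $k+1$ in place of
$k$. If $\zA_0$ is the shift, each series $q^\top(\zI-z\zA_0)^{-1}p$ is a correlation. If $\zA_0$ is diagonal,
it is a sum of $d$ fractions with denominators $1-z\lambda_i$. We add these along a binary tree, which also
yields $\det(\zI-z\zA_0)$. Determinants of fixed size are expanded directly. By (T1), we obtain $\chi$ and
$f_0,\dots,f_{d-1}$ with $O(d\log^22d)=O(\eps^{-2}d^{1+\eps})$ operations. This proves~(i).

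Part~(ii) follows from (T5). The state $\zx_\ell=\sum_j\zA^{\ell-1-j}\zB u_j$ is the gradient of
$\sum_ju_jf_{\ell-1-j}$ with respect to $\zC$, which proves~(iii). Finally, the forecast is the length-$h$
filter of $(\zA+\zB\zK,\zx_\ell,\zC)$, and~(i) applies with $k+1$ in place of $k$.
\end{proof}

\subsection{Finite-Precision Results}

\begin{proof}[Proof of Theorem~\ref{thm:word}]
We approximate the two short lists, and then correlate the approximations exactly in a prime field. Skip
line~3, and let $N$ be the least power of $n$ that is at least $\max\{d,n^s\}$. As $\eps$ is fixed, $N=O(d)$ and
$K^2N=O(\ell+d^{1+\eps})$. Moreover $\Lambda\le K^{O(1)}$, so time $KN(\log\Lambda)^{O(1)}$ is within the bound.

\header{The short lists}
Every column of $\zA$ has $1$-norm at most $1$. Hence $|f_t|\le1$, $\|x^{(i)}\|_1\le1$, and reduction modulo
$\chi$ does not increase the $1$-norm of a polynomial. We compute each polynomial product below exactly, in
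quasi-linear time, and then round it to $\beta$ fractional bits. Errors are measured in the $1$-norm. Call an
error \emph{small} if it is at most $\Lambda^{O(1)}2^{-\beta}$, with an exponent that does not depend on $\beta$.

Write $Q=1-V$, so that $V(0)=0$ and $\|V\|_1\le1$. Let $2^\nu$ be the least power of two that is at least
$(K+2)N$. Then
\[
1/Q\equiv\prod_{i<\nu}\big(1+V^{2^i}\big)\pmod{z^{2^\nu}} .
\]
The powers of $V$ have norm at most $1$, so a squaring at most triples an error below $1$ before rounding. Each
factor of the product has norm at most $2$. Rounding errors are therefore amplified by at most
$2^{O(\nu)}=\Lambda^{O(1)}$, and we obtain $1/Q$ with small error.

The generating series of $(c_t)$ is $\big(Q\sum_{t<d}\zC_tz^t\bmod z^d\big)/Q$. By~\eqref{eq:initial}, a constant
number of further products gives all $y^{(j)}$ with small error.

Reducing a polynomial of degree less than $2d$ modulo $\chi$ takes one product with $1/Q$ and one with $\chi$. So
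one modular multiplication of polynomials of norm at most $2$ introduces a small error $\eta$. If two powers of
$z$ are known with errors $e,e'\le1$, their computed product has error at most $e+e'+ee'+\eta$. By induction, the
computed $z^t\bmod\chi$ has error at most $(1+\eta)^{2t-1}-1$ for $t\ge1$. This is small for $t\le K^2N$, once
$\beta$ is a large enough multiple of $\log\Lambda$. Both lists are thus obtained in time $KN(\log\Lambda)^{O(1)}$.

\header{Exact correlation}
Take $\beta=O(\log\Lambda)$ so large that the exact correlations of the approximate lists are within
$\Lambda^{-c}$ of~\eqref{eq:blocks}. After scaling both lists by $2^\beta$, these correlations are integers of
absolute value at most $4N4^\beta$. The modulus $20n$ is fixed. By the prime number theorem for arithmetic
progressions, there is a prime $p\equiv1\pmod{20n}$ with $8N4^\beta+K<p\le\Lambda^{O(1)}$.

The field $\F_p$ satisfies the hypotheses of Proposition~\ref{prop:pairs}. The table stores $p$ and the resulting
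circuit. Each of its $O(K^2N)$ gates takes $O(1)$ word operations, and the residues modulo $p$ determine the
integer correlations.
\end{proof}

\end{document}
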